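\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\tW}{\widetilde W}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Exponential-Utility Maximization under Fractional Brownian Motion with Linear Price Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study continuous-time exponential-utility maximization with linear price
impact and terminal liquidation. The unaffected price is a fractional Brownian
motion with Hurst parameter $H$. The impact either decays like $t^{-\beta}$,
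$0<\beta<1$, or is temporary ($\beta=1$). For an investor who starts in cash,
the optimal certainty equivalent is finite if and only if $2H+\beta>1$. In that
case we find its growth rate, for long horizons or vanishing impact, in closed
form. In natural units the rate is
\[
\sin^2\left(\frac{\pi(H-1/2)}{2H+\beta}\right)\Big/
\left(2\sin\frac{\pi}{2H+\beta}\right).
\]
The proof rests on an exact reduction of the finite-horizon problem to
deterministic quadratic problems. The reduction holds for Gaussian Volterra
prices and bounded, positive definite quadratic costs, provided that perfect
foresight has finite expected profit. For temporary impact we also obtain a
spectral formula for the growth rate, which covers purely nondeterministic
Gaussian processes with stationary increments started from a zero past.
\end{abstract}

\section{Introduction and Main Results}

Let $B^H$ be a fractional Brownian motion with Hurst parameter $H\in(0,1)$, that
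is, the continuous centered Gaussian process with $B^H_0=0$ and
\[
\E\left[(B^H_t-B^H_s)^2\right]=|t-s|^{2H},\qquad s,t\geq0.
\]
For $H\neq1/2$ its past helps to predict its increments on every time scale, and
continuous frictionless trading turns this into arbitrage \cite{Rogers,Cheridito}.
To put a finite value on the predictability, one has to limit fast trading.

One way is to prescribe the trading dates. Guasoni, Mishura and R\'asonyi
\cite{GMR} did so for a local mean--variance criterion. Our starting point is the
paper of Dolinsky \cite{D26}. Building on \cite{DZ}, he showed that with $n$
equidistant dates the certainty equivalent of exponential utility grows linearly
in $n$, and he expressed the slope through two spectral integrals. Here we ask
for the corresponding law when the investor may trade at all times and is
restrained only by her own price impact.

With price impact, the known solutions for fractional prices concern
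risk-neutral or time-additive quadratic criteria. Guasoni, Nika and R\'asonyi
\cite{GNR} showed that under linear temporary impact the maximal expected profit
grows like $T^{2H+1}$ in the horizon $T$, for $H\ne1/2$. Dolinsky and Greenstein
\cite{DG} solved that problem exactly. Quadratic criteria with transient impact
are treated in \cite{AJN} and, in a stationary setting, in \cite{Smerlak}. For
exponential utility there are solutions for prices with independent increments
\cite{SST,D24}, for a Brownian frontrunner \cite{BDR}, and for the
Ornstein--Uhlenbeck process without a liquidation constraint \cite{D25}. Garcin,
Pu and Verrier \cite{GPV} recently posed the exponential-utility problem for
fractional Brownian motion with temporary impact. Lacking an explicit solution,
they studied it by reinforcement learning. We solve this problem for both
temporary and power-law impact and compute its growth rate.

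The market has a horizon $T>0$, a bank account with zero interest, and one risky
asset with unaffected price
\begin{equation}\label{price}
S_u=\mu(u)+\int_0^uK(u,s)\,dW_s,\qquad 0\leq u\leq T.
\end{equation}
Here $\mu\in L^2:=L^2[0,T]$ and $K\in L^2([0,T]^2)$ are deterministic, and $W$ is
a Brownian motion. The investor's information is the augmented filtration
$(\mathcal F_t)$ of $W$. She starts with $q$ shares and chooses an adapted
position
\[
\gamma_t=q+\int_0^t\phi_u\,du,\qquad\text{with }\phi\in L^2
\text{ and }\gamma_T=0\text{ almost surely}.
\]
We write $\mathcal A_q$ for the set of these trading rates $\phi$. No moment
condition is imposed. Her terminal cash is
\begin{equation}\label{wealth}
V^\phi:=-\int_0^TS_u\phi_u\,du-\frac12\cE(\phi),
\end{equation}
where the impact cost $\cE$ is a bounded quadratic form on $L^2$ with
$\cE(\phi)>0$ for $\phi\neq0$. For risk aversion $\alpha>0$, the optimal
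certainty equivalent is
\begin{equation}\label{problem}
\CE:=\sup_{\phi\in\mathcal A_q}
\left(-\frac1\alpha\log\E\left[e^{-\alpha V^\phi}\right]\right).
\end{equation}
The substitution $\phi\mapsto\alpha\phi$ shows that $\alpha\,\CE$ is the value of
the problem with risk aversion $1$, cost $\cE/\alpha$ and initial position
$\alpha q$.

\subsection{Fractional Prices, Impact Kernels and Static Problems}

Put $d:=H-\frac12$ and $c_H:=\Gamma(2H+1)\sin(\pi H)$. Fractional Brownian motion
has the form \eqref{price} with $\mu=0$ and the Molchan--Golosov kernel
\begin{equation}\label{MG}
K(u,s)=\frac{\sqrt{c_H}}{\Gamma(1+d)}\,s^{-d}
\left(u^d(u-s)^d-d\int_s^uy^{d-1}(y-s)^d\,dy\right),\qquad 0<s<u.
\end{equation}
Moreover, $W$ and $B^H$ generate the same filtration; see \cite{NVV}.

Our main examples of costs are
\begin{equation}\label{cost}
\cE_{\beta,\Lambda}(\phi):=\frac{\Lambda}{2\pi}\int_\R
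|\lambda|^{\beta-1}|\widehat\phi(\lambda)|^2\,d\lambda,
\qquad 0<\beta\leq1,\quad\Lambda>0,
\end{equation}
where $\widehat\phi$ is the Fourier transform of $\phi$ extended by zero. For
$\beta=1$ this is the temporary impact of Almgren and Chriss \cite{AC}, with
execution price $S_t+\Lambda\phi_t/2$. For $\beta<1$ it is the linear power-law
model of \cite{Gatheral}, with execution price
\[
S_t+\frac{\Lambda}{2\Gamma(1-\beta)\sin(\pi\beta/2)}
\int_0^t(t-s)^{-\beta}\phi_s\,ds.
\]

We return to the general model and take $\alpha=1$. For deterministic
$\phi\in L^2$, the random part of $V^\phi$ is $\int_0^T(\cK\phi)(s)\,dW_s$, where
\[
(\cK\phi)(s):=-\int_s^TK(u,s)\phi(u)\,du.
\]
Thus the best certainty equivalent among deterministic schedules is
\begin{equation}\label{static0}
\CE_{\det}:=\sup_{\phi\in L^2,\ \int\phi=-q}
\left\{-\int_0^T\mu\phi\,du-\frac12\cE(\phi)-\frac12\int_0^T(\cK\phi)^2\,ds\right\}.
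\end{equation}
Let $R_t:=\{\phi\in L^2:\phi=0\text{ on }[0,t],\ \int\phi=0\}$ be the space of
deterministic round trips which start after $t$. For almost every $t$, define
\begin{equation}\label{statict}
j(t):=\sup_{\phi\in R_t}
\left\{2(\cK\phi)(t)-\cE(\phi)-\int_t^T(\cK\phi)^2\,ds\right\}\in[0,\infty].
\end{equation}
This is a static mean--variance problem whose expected price path is
$K(\cdot,t)$, the response of the price to the shock $dW_t$.

Without temporary impact, an optimal position need not be differentiable. Let
$\cH$ be the completion of $L^2$ in the norm $\cE^{1/2}$, let $\cH_t$ be the
closure of $R_t$ in $\cH$, and let $P_t$ be the orthogonal projection onto
$\cH_t$. A \emph{generalized strategy} is an $\mathcal F_T$-measurable random
element $\phi$ of $-q/T+\cH_0$ such that $(I-P_t)\phi$ is
$\mathcal F_t$-measurable for every $t<T$.

Every $\phi\in\mathcal A_q$ is a generalized strategy, since it differs by an
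element of $R_t$ from the $\mathcal F_t$-measurable rate
$\phi\mathbf 1_{[0,t]}-\gamma_t(T-t)^{-1}\mathbf 1_{(t,T]}$. Conversely, suppose
that $\cE$ is coercive on $L^2$, as it is for temporary impact. Then $\cH=L^2$
and $(I-P_t)\phi=\phi$ on $[0,t]$, so the two notions coincide. For \eqref{cost},
Cauchy--Schwarz gives
$|\int_s^t\phi|\leq C|t-s|^{\beta/2}\cE_{\beta,\Lambda}(\phi)^{1/2}$, so a
generalized strategy still has a continuous adapted position.

\subsection{Main Results}

The first theorem solves the finite-horizon problem. Its assumption is that an
unconstrained investor who knew the whole price path would have a finite expected
profit:
\begin{equation}\label{foresight}
\E\Big[\sup_{\phi\in L^2}V^\phi\Big]<\infty.
\end{equation}
This is automatic when $\cE$ is coercive.

\begin{theorem}\label{thm1}
Consider the model \eqref{price}--\eqref{problem} with $\alpha=1$. If
\eqref{foresight} holds, then
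\begin{equation}\label{exact}
\CE=\CE_{\det}+\frac12\int_0^Tj(t)\,dt,
\end{equation}
and this value is finite. The functionals in \eqref{wealth}, \eqref{static0} and
\eqref{statict} extend continuously to $\cH$. The last two have unique maximizers
$\phi^0\in-q/T+\cH_0$ and, for almost every $t$, $g_t\in\cH_t$. Allowing
generalized strategies does not change the value, and the unique optimal one is
\begin{equation}\label{optimal}
\phi^*=\phi^0+\int_0^Tg_t\,d\tW_t,
\end{equation}
where $\tW$ solves the linear Volterra equation
\begin{equation}\label{Wtilde}
d\tW_s=dW_s+\left((\cK\phi^0)(s)+\int_0^s(\cK g_t)(s)\,d\tW_t\right)ds,
\qquad\tW_0=0.
\end{equation}
Without \eqref{foresight}, formula \eqref{exact} holds with $\geq$ in place of
equality.
\end{theorem}

The investor therefore begins with the optimal deterministic schedule and adds
the round trip $g_t\,d\tW_t$ at each time $t$. Her gain from adapting,
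$\frac12\int j$, depends neither on the order size $q$ nor on the trend $\mu$.
For Brownian prices $j=0$, in agreement with the optimality of deterministic
schedules proved in \cite{SST}.

The splitting into deterministic problems, by It\^o representation and Hitsuda's
theorem, was used on the dual side for particular Brownian and
Ornstein--Uhlenbeck models in \cite{BDR,D25}. It is also related to Whittle's
risk-sensitive certainty equivalence principle \cite{Whittle}. In
Theorem~\ref{thm1} the price need not be a semimartingale and the impact may have
memory.

Our main result is the following.

\begin{theorem}\label{thm2}
Let $S=B^H$ with $H\in(0,1)$, let $\cE=\cE_{\beta,\Lambda}$ with
$\beta\in(0,1]$, and let $q=0$.
\begin{enumerate}
\item[(i)] If $2H+\beta\leq1$, then $\CE=\infty$ for all $T,\Lambda,\alpha>0$.
\item[(ii)] If $2H+\beta>1$, then \eqref{foresight} holds, so that $\CE<\infty$
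and \eqref{optimal} is optimal. The quantity $\alpha\,\CE$ depends on
$(T,\Lambda,\alpha)$ only through
\[
N:=T\left(\frac{\alpha c_H}{\Lambda}\right)^{1/(2H+\beta)},
\]
and
\begin{equation}\label{main}
\lim_{N\to\infty}\frac{\alpha\,\CE}{N}
=\frac{\sin^2\left(\dfrac{\pi(H-1/2)}{2H+\beta}\right)}
{2\sin\left(\dfrac{\pi}{2H+\beta}\right)}.
\end{equation}
\end{enumerate}
\end{theorem}

The limit covers long horizons as well as vanishing impact. For temporary impact
it reads
\begin{equation}\label{temporary}
\lim_{T\to\infty}\frac{\CE}{T}
=\frac1{2\alpha}\left(\frac{\alpha c_H}{\Lambda}\right)^{\frac1{2H+1}}
\left(\frac1{\sin\frac{\pi}{2H+1}}-\sin\frac{\pi}{2H+1}\right).
\end{equation}
The main step in the proof is a Mellin transform, which turns the limit of
\eqref{statict} into Szeg\H{o}'s extremal problem on a strip of width
$H+\beta/2$. The point at which that problem is posed lies inside the strip
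exactly when $2H+\beta>1$.

\subsection{Extension to General Spectral Densities}

For temporary impact, self-similarity can be dropped. If $r\geq0$ is even and
$|\log r|/(1+\lambda^2)$ is integrable, we write
\begin{equation}\label{outer}
O_r(z):=\exp\left(\frac1{2\pi}\int_\R
\frac{z\log r(\lambda)}{z^2+\lambda^2}\,d\lambda\right),\qquad\re z>0,
\end{equation}
for the outer function with $|O_r(i\lambda)|^2=r(\lambda)$. Let $f\geq0$ be even,
with
\begin{equation}\label{spectral-assumption}
\int_\R\frac{f(\lambda)+|\log f(\lambda)|}{1+\lambda^2}\,d\lambda<\infty.
\end{equation}
Then $O_f(z)/(1+z)$ is the Laplace transform of a real function in
$L^2(0,\infty)$. Hence $O_f(z)/z$ is the Laplace transform of a real, locally
square-integrable function $\kappa$. We consider the price
\begin{equation}\label{moving-average}
S_t=\int_0^t\kappa(t-s)\,dW_s.
\end{equation}
It is the Gaussian process with stationary increments whose generalized
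derivative has spectral density $f$, with the contribution of the noise before
time $0$ removed. Define
\[
\mathsf A:=\frac1{2\pi}\int_\R
\log\left(1+\frac{\alpha f(\lambda)}{\Lambda\lambda^2}\right)d\lambda,
\qquad
\mathsf B:=\frac1{2\pi}\int_\R
\log\left(1+\frac{\Lambda\lambda^2}{\alpha f(\lambda)}\right)
\frac{d\lambda}{\lambda^2}.
\]
By \eqref{spectral-assumption}, $\mathsf A<\infty$, while
$\mathsf B\in(0,\infty]$.

\begin{theorem}\label{thm3}
Assume \eqref{spectral-assumption}. For the price \eqref{moving-average}, the
temporary impact cost $\cE_{1,\Lambda}$ and $q=0$,
\[
\lim_{T\to\infty}\frac{\CE}{T}
=\frac1{2\alpha}\left(\mathsf A-\frac1{\mathsf B}\right),
\qquad\text{where }\frac1\infty:=0.
\]
\end{theorem}

\section{Proof of the Main Results}

We begin with the finite-horizon solution.

\begin{proof}[Proof of Theorem~\ref{thm1}]
In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without a subscript
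refer to $\cH$. We assume \eqref{foresight} until the last step.

\emph{The Hilbert-space form.}
Apply the Gram--Schmidt procedure in $\cH$ to a dense sequence of $L^2$. This
gives an orthonormal basis $(e_n)$ of $\cH$ whose span is dense in $L^2$. Since
$\sup_\phi V^\phi=\frac12\sum_n(\int Se_n)^2$, condition \eqref{foresight} says
that
\[
\sum_n\left(\int_0^T\mu e_n\,du\right)^2
+\int_0^T\sum_n(\cK e_n)(s)^2\,ds<\infty.
\]
Thus $b:=-\sum_n(\int\mu e_n)e_n$ belongs to $\cH$, and
$k_s:=\sum_n(\cK e_n)(s)e_n$ defines an element of $L^2([0,T];\cH)$. By density,
outside null sets which do not depend on $\phi\in L^2$,
\[
(\cK\phi)(s)=\langle k_s,\phi\rangle,\qquad
V^\phi=\langle b+Z,\phi\rangle-\frac12\|\phi\|^2,\qquad
Z:=\int_0^Tk_s\,dW_s.
\]
These formulas give the extensions to $\cH$. Problems \eqref{static0} and
\eqref{statict} become continuous, strongly concave quadratic problems, so
$\phi^0$ and $g_t$ exist and are unique. Explicitly,
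\[
g_t=(I+P_tM_tP_t)^{-1}P_tk_t,\qquad M_t:=\int_t^Tk_s\otimes k_s\,ds.
\]
This is measurable in $t$, because $P_t$ is monotone and $M_t$ is continuous.

\emph{Removal of the deterministic schedule.}
The first-order condition for $\phi^0$ is
\[
\langle b,\psi\rangle=\langle\phi^0,\psi\rangle
+\int_0^T(\cK\phi^0)(\cK\psi)\,ds,\qquad\psi\in\cH_0.
\]
Let $\PP'$ be the Cameron--Martin measure under which
$W':=W+\int_0^\cdot\cK\phi^0\,ds$ is a Brownian motion. Then
\[
e^{-V^{\phi^0}}=e^{-\CE_{\det}}\frac{d\PP'}{d\PP},\qquad
V^{\phi^0+\psi}-V^{\phi^0}
=\left\langle\int_0^Tk_s\,dW'_s,\psi\right\rangle-\frac12\|\psi\|^2,
\quad\psi\in\cH_0.
\]
Passing to $(\PP',W')$, we may assume in the next three steps that $b=0$ and
$q=0$. Then $\phi^0=0$ and $\CE_{\det}=0$.

\emph{The dual measure.}
Set $\theta(s,t):=\langle k_s,g_t\rangle\mathbf 1_{\{t<s\}}$ and
$z_t:=k_t-\int_t^T\theta(s,t)k_s\,ds$. The first-order condition for $g_t$ gives
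\begin{equation}\label{foc}
P_tz_t=g_t,\qquad
j(t)=\|g_t\|^2+\int_t^T\theta(s,t)^2\,ds.
\end{equation}
Also $j(t)\leq\|k_t\|^2$, so $j$ is integrable and $\theta$ is a
square-integrable Volterra kernel. It therefore has a square-integrable Volterra
resolvent $\vartheta$, and \eqref{Wtilde} has the unique solution
\[
\tW=W+\int_0^\cdot\eta_s\,ds,\qquad
\eta_s=\int_0^s\vartheta(s,t)\,dW_t=\int_0^s\theta(s,t)\,d\tW_t.
\]
In particular, $W$ and $\tW$ generate the same filtration. Hitsuda's theorem
\cite{Hitsuda} states that for a square-integrable Volterra kernel $\vartheta$,
the stochastic exponential of $-\int\eta\,dW$ has expectation one. Hence $\tW$ is
a Brownian motion under the probability measure $\QQ\sim\PP$ given by
\begin{equation}\label{density}
\log\frac{d\QQ}{d\PP}=-\int_0^T\eta_s\,d\tW_s+\frac12\int_0^T\eta_s^2\,ds.
\end{equation}
By the stochastic Fubini theorem, $Z=\int_0^Tz_t\,d\tW_t$. Since
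$g_s\in\cH_s\subset\cH_t$ for $s>t$, the variable
$\phi^*=\int_0^Tg_s\,d\tW_s$ is a generalized strategy.

\emph{The value of the candidate.}
For deterministic $u,v$ in $L^2([0,T];\cH)$, It\^o's product rule gives
\[
\left\langle\int_0^Tu\,d\tW,\int_0^Tv\,d\tW\right\rangle
=\int_0^T\langle u_t,v_t\rangle\,dt
+\int_0^T\!\!\int_0^s
\bigl(\langle u_t,v_s\rangle+\langle u_s,v_t\rangle\bigr)\,d\tW_t\,d\tW_s.
\]
The same rule holds with $L^2$ in place of $\cH$. Thus each of $V^{\phi^*}$ and
\eqref{density} is a constant plus a double Wiener integral. For $t<s$ we have
$g_s\in\cH_t$, so $\langle z_t,g_s\rangle=\langle g_t,g_s\rangle$ by
\eqref{foc}. The kernel of $V^{\phi^*}$ is therefore
\[
\langle z_t,g_s\rangle+\langle z_s,g_t\rangle-\langle g_t,g_s\rangle
=\langle z_s,g_t\rangle
=\theta(s,t)-\int_s^T\theta(r,s)\theta(r,t)\,dr.
\]
The kernel of \eqref{density} is the negative of this expression. So the sum of
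the two variables equals its $\QQ$-expectation, and \eqref{foc} yields
\begin{equation}\label{constant}
V^{\phi^*}+\log\frac{d\QQ}{d\PP}
=\frac12\int_0^T\|g_t\|^2\,dt+\frac12\iint\theta^2\,ds\,dt
=\frac12\int_0^Tj(t)\,dt=:c_*.
\end{equation}
In particular, $-\log\E[e^{-V^{\phi^*}}]=c_*$.

\emph{Optimality and uniqueness.}
Let $\phi$ be a generalized strategy. By \eqref{constant} and Jensen's
inequality,
\begin{equation}\label{jensen}
-\log\E\left[e^{-V^\phi}\right]
=c_*-\log\E_\QQ\left[e^{V^{\phi^*}-V^\phi}\right]
\leq c_*+\E_\QQ\left[V^\phi-V^{\phi^*}\right].
\end{equation}
Since $V^\phi\leq\|Z\|^2-\frac14\|\phi\|^2$, the last expectation is well
defined, and it equals $-\infty$ unless $\E_\QQ[\|\phi\|^2]<\infty$. In the
square-integrable case, write $\phi=\E_\QQ[\phi]+\int_0^Th_s\,d\tW_s$.

For every rational $t$, the $\mathcal F_t$-measurability of $(I-P_t)\phi$ forces
$h_s\in\cH_t$ for almost all $s>t$. A monotone family of closed subspaces of a
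separable Hilbert space has at most countably many jumps. Hence $h_s\in\cH_s$ for
almost all $s$, almost surely. By \eqref{foc},
\[
\E_\QQ\langle Z-\phi^*,\phi\rangle
=\E_\QQ\int_0^T\langle z_s-g_s,h_s\rangle\,ds=0.
\]
The same identity holds for $\phi^*$, and so
$\E_\QQ[V^\phi-V^{\phi^*}]=-\frac12\E_\QQ[\|\phi-\phi^*\|^2]$. By
\eqref{jensen}, $\phi^*$ is the unique optimal generalized strategy.

Undoing the reduction, we see that the value over generalized strategies is the
right-hand side of \eqref{exact}. This proves the inequality $\leq$ in
\eqref{exact}, and equality when $\cE$ is coercive.

\emph{The lower bound in general.}
Now drop \eqref{foresight}. The coercive cost
$\cE+\varepsilon\|\cdot\|_{L^2}^2$ dominates $\cE$. Marking its values by a
superscript $\varepsilon$, we obtain
\[
\CE\geq\CE^\varepsilon=\CE^\varepsilon_{\det}+\frac12\int_0^Tj^\varepsilon(t)\,dt.
\]
As $\varepsilon\downarrow0$, the suprema $\CE^\varepsilon_{\det}$ and
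$j^\varepsilon(t)$ increase to $\CE_{\det}$ and $j(t)$. Monotone convergence
finishes the proof.
\end{proof}

We turn to Theorem~\ref{thm2}. Besides $d=H-\frac12$, we use
\[
\nu:=\frac{1+\beta}2\in\left(\frac12,1\right],\qquad p:=2H+\beta=2(d+\nu).
\]
From now on, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to
$L^2(0,\infty)$. Put
\[
[\psi]_r^2:=\frac1{2\pi}\int_\R|\lambda|^{2r}|\widehat\psi(\lambda)|^2\,d\lambda,
\qquad[\psi]:=[\psi]_\nu.
\]
A position $\gamma\in C_c^\infty(0,T)$ then has cost
$\cE_{\beta,\Lambda}(\gamma')=\Lambda[\gamma]^2$. For $0<r<1$ we have the
Gagliardo formula
\begin{equation}\label{gagliardo}
[\psi]_r^2=C_r\iint_{\R^2}\frac{|\psi(x)-\psi(y)|^2}{|x-y|^{1+2r}}\,dx\,dy.
\end{equation}
For $\psi\in C_c^\infty(0,\infty)$, define
\[
I^d\psi(x):=-\frac1{\Gamma(1+d)}\int_x^\infty(y-x)^d\psi'(y)\,dy,\qquad
D\psi(x):=\frac1{\Gamma(1-\nu)}\int_{-\infty}^x(x-y)^{-\nu}\psi'(y)\,dy,
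\]
with $D\psi:=\psi'$ if $\nu=1$. On $\R$, these operators are Fourier multipliers
of modulus $|\lambda|^{-d}$ and $|\lambda|^\nu$. Since $D\psi$ vanishes on
$(-\infty,0)$, we have $\|D\psi\|=[\psi]$. The function $I^d\psi$ does not in
general vanish there, so the Fourier transform does not diagonalize
$\|I^d\psi\|$. We use the Mellin transform instead.

\begin{lemma}\label{lem-strip}
If $p>1$, then
\[
J:=\sup_{\psi\in C_c^\infty(0,\infty)}
\left\{2I^d\psi(0)-\|I^d\psi\|^2-[\psi]^2\right\}
=\frac{\sin^2(\pi d/p)}{\sin(\pi/p)}.
\]
\end{lemma}

\begin{proof}
If $d=0$, then $I^d\psi(0)=\psi(0)=0$ and both sides vanish. Let $d\neq0$.
Optimizing over multiples of $\psi$ gives
\begin{equation}\label{ratio}
J=\sup_{\psi\neq0}\frac{|I^d\psi(0)|^2}{\|I^d\psi\|^2+\|D\psi\|^2}.
\end{equation}
This supremum does not change if complex $\psi$ are allowed.

\emph{The Mellin transform.}
Let $\Psi(s):=\int_0^\infty\psi(x)x^{s-1}\,dx$. Fubini's theorem, the beta
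integral and integration by parts give $I^d\psi(0)=\Psi(d)/\Gamma(d)$ and, for
$\re s=\frac12$,
\[
\int_0^\infty I^d\psi(x)x^{s-1}\,dx=\frac{\Gamma(s)}{\Gamma(s+d)}\Psi(s+d),\qquad
\int_0^\infty D\psi(x)x^{s-1}\,dx=\frac{\Gamma(1+\nu-s)}{\Gamma(1-s)}\Psi(s-\nu).
\]
Set $F(z):=\Psi(H-z)$. Then $I^d\psi(0)=F(\frac12)/\Gamma(d)$, and the
Mellin--Plancherel theorem gives
\begin{equation}\label{two-lines}
\|I^d\psi\|^2+\|D\psi\|^2=\frac1{2\pi}\int_\R
\left(\omega_0(y)^2|F(iy)|^2+\omega_1(y)^2|F(\tfrac p2+iy)|^2\right)dy,
\end{equation}
where
\[
\omega_0(y):=\left|\frac{\Gamma(\frac12+iy)}{\Gamma(\frac12+d+iy)}\right|,\qquad
\omega_1(y):=\left|\frac{\Gamma(\frac12+\nu+iy)}{\Gamma(\frac12+iy)}\right|.
\]
As $\psi$ varies, $F$ ranges over the class $\mathcal D$ of all functions
$\int_\R a(r)e^{zr}\,dr$ with $a\in C_c^\infty(\R)$. These decay faster than any
power of $|z|$ in each vertical strip.

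\emph{Szeg\H{o}'s problem on a strip.}
Let $\Sigma:=\{0<\re z<p/2\}$, which contains the point $\frac12$. The Hardy
space $\mathbb H^2(\Sigma)$ consists of the analytic functions whose $L^2$ norms
on vertical lines are bounded. By the Paley--Wiener theorem, these are the
functions $G(z)=\int a(r)e^{zr}\,dr$ with
\[
\|G\|_\Sigma^2:=\int_\R|a(r)|^2(1+e^{pr})\,dr<\infty.
\]
Moreover, $\|G\|_\Sigma^2$ is the sum of the limits of
$\frac1{2\pi}\int|G(x+iy)|^2\,dy$ as $x\downarrow0$ and as $x\uparrow p/2$. The
class $\mathcal D$ is dense, and by Cauchy--Schwarz,
\begin{equation}\label{evaluation}
\sup_{G\neq0}\frac{|G(\frac12)|^2}{\|G\|_\Sigma^2}
=\int_\R\frac{e^r}{1+e^{pr}}\,dr=\frac{\pi}{p\sin(\pi/p)}.
\end{equation}

Stirling's formula gives $\omega_0(y)\asymp(1+|y|)^{-d}$ and
$\omega_1(y)\asymp(1+|y|)^\nu$. Let $h$ be the Poisson integral in $\Sigma$ of
the data $\log\omega_0$ on the left boundary and $\log\omega_1$ on the right
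boundary. Let $O$ be analytic in $\Sigma$ with $|O|=e^h$. Comparison of $h$ with
$\pm\log|1+z|$, which are their own Poisson integrals, yields
\begin{equation}\label{O-bound}
C^{-1}|1+z|^{-1}\leq|O(z)|\leq C|1+z|,\qquad z\in\Sigma.
\end{equation}
By dominated convergence, the right-hand side of \eqref{two-lines} is
$\|OF\|_\Sigma^2$.

We claim that $O\mathcal D$ is dense in $\mathbb H^2(\Sigma)$. Take
$G\in\mathcal D$ and put $F:=G/O$. By \eqref{O-bound}, both $F$ and $zF$ belong
to $\mathbb H^2(\Sigma)$. Hence the function $a$ which represents $F$ satisfies
$a,a'\in L^2((1+e^{pr})dr)$. Truncating and mollifying $a$, we find
$F_n\in\mathcal D$ with $\|(1+z)(F_n-F)\|_\Sigma\to0$. Then $OF_n\to G$ by
\eqref{O-bound}, which proves the claim. From \eqref{ratio} and
\eqref{evaluation} we conclude that
\begin{equation}\label{J-h}
J=\frac{e^{-2h(1/2)}}{\Gamma(d)^2}\cdot\frac{\pi}{p\sin(\pi/p)}.
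\end{equation}

\emph{Evaluation of the Poisson integral.}
Malmst\'en's formula for $\log\Gamma$ \cite[Chapter~XII]{WW} gives, for $a,b>0$
and $y\in\R$,
\begin{equation}\label{malmsten}
\log\left|\frac{\Gamma(a+iy)}{\Gamma(b+iy)}\right|
=\int_0^\infty\left((a-b)e^{-t}
+\frac{e^{-at}-e^{-bt}}{1-e^{-t}}\cos(yt)\right)\frac{dt}t.
\end{equation}
Let $\pi_0$ and $\pi_1$ be the parts of the harmonic measure of $\Sigma$ at
$\frac12$ on the left and right boundary. Their masses are $1-1/p$ and $1/p$.
Separation of variables gives
\[
\int\cos(yt)\,\pi_0(dy)=\frac{\sinh((p-1)t/2)}{\sinh(pt/2)},\qquad
\int\cos(yt)\,\pi_1(dy)=\frac{\sinh(t/2)}{\sinh(pt/2)}.
\]
The integral of the absolute value in \eqref{malmsten} is at most $C(1+y^2)$, and
$\pi_0,\pi_1$ have exponential tails. So Fubini's theorem applies. Since
$-d(1-1/p)+\nu/p=\frac12-d$, it yields
\[
h(\tfrac12)=\int_0^\infty\left[\left(\tfrac12-d\right)e^{-t}
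+\frac{(1-e^{-dt})\sinh((p-1)t/2)}{2\sinh(t/2)\sinh(pt/2)}
-\frac{1-e^{-\nu t}}{2\sinh(pt/2)}\right]\frac{dt}t.
\]
Insert $\nu=p/2-d$ and
$\sinh((p-1)t/2)=e^{-t/2}\sinh(pt/2)-e^{-pt/2}\sinh(t/2)$. The square bracket
becomes
\begin{align*}
&\left(-d\,e^{-t}+\frac{e^{-t}-e^{-(1+d)t}}{1-e^{-t}}\right)
+\frac{e^{-t}-e^{-pt}}2\\
&\qquad+\left(\frac{e^{-pt}}2
+\frac{e^{-(p+d)t}+e^{-(p-d)t}-e^{-pt}-e^{-pt/2}}{1-e^{-pt}}\right).
\end{align*}
We integrate the three terms against $dt/t$. By \eqref{malmsten} with $y=0$, the
first gives $-\log\Gamma(1+d)$. The second gives $\frac12\log p$. After the
substitution $\tau=pt$, two applications of \eqref{malmsten} show that the third
gives $\log\bigl(\Gamma(1+d/p)\Gamma(1-d/p)/\sqrt\pi\bigr)$. By the reflection
formula,
\[
e^{h(1/2)}=\sqrt{\frac p\pi}\,\frac{\Gamma(1+d/p)\Gamma(1-d/p)}{\Gamma(1+d)}
=\frac{\sqrt{\pi/p}}{\Gamma(d)\sin(\pi d/p)}.
\]
Substitution into \eqref{J-h} proves the lemma.
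\end{proof}

The kernel \eqref{MG} is not a convolution kernel. The next lemma controls the
weights which this produces.

\begin{lemma}\label{lem-mult}
There is a constant $C$, depending only on $\nu$, with the following property. If
$\psi\in C_c^\infty(0,L)$ and $w\in C^\infty[0,L]$ satisfies
$|w(x)|+|xw'(x)|\leq M$, then
\[
\|x^{-\nu}\psi\|\leq C[\psi],\qquad[w\psi]\leq CM[\psi].
\]
\end{lemma}

\begin{proof}
For $\nu=1$, use Hardy's inequality and the product rule. Let $\nu<1$.
Restricting \eqref{gagliardo} to $y<0<x$ gives the first bound. Extend $w$
continuously to $\R$ by constants. Then
$|w(x)-w(y)|\leq CM\min(1,|x-y|/x)$ for $x>0$, and hence
\[
\int_\R\frac{|w(x)-w(y)|^2}{|x-y|^{1+2\nu}}\,dy\leq CM^2x^{-2\nu}.
\]
Now write $(w\psi)(x)-(w\psi)(y)=w(y)(\psi(x)-\psi(y))+\psi(x)(w(x)-w(y))$ in
\eqref{gagliardo}, and apply the first bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
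\emph{Scaling.}
Replace $B^H_t$ by $T^{-H}B^H_{Tt}$ and $\gamma_t$ by $\alpha T^H\gamma_{Tt}$.
This shows that $\alpha\,\CE$ is the value for horizon $1$, risk aversion $1$ and
impact parameter $\Lambda/(\alpha T^p)=c_HN^{-p}$. So we assume that
\[
T=\alpha=1,\qquad\Lambda=c_H\delta^p,\qquad\delta:=1/N.
\]
For $\gamma\in C_c^\infty(0,1)$ and every $s\in(0,1)$, formula \eqref{MG} and
Fubini's theorem give
\begin{equation}\label{K-fbm}
(\cK\gamma')(s)=\sqrt{c_H}\,s^{-d}\,I^d\bigl(u\mapsto u^d\gamma(u)\bigr)(s).
\end{equation}

Fix $t\in(0,1)$. The functional in \eqref{statict} is continuous on $L^2$, so it
suffices to consider $\phi=\gamma'$ with $\gamma\in C_c^\infty(t,1)$. Write
\[
\gamma(t+\delta x)=c_H^{-1/2}\delta^{-1-d}\psi(x),\qquad
L:=\frac{1-t}\delta,\qquad
w(x):=\left(1+\frac{\delta\min(x,L)}t\right)^d.
\]
By \eqref{K-fbm}, $(\cK\gamma')(t+\delta x)=\delta^{-1}w(x)^{-1}I^d(w\psi)(x)$.
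Also $\Lambda[\gamma]^2=\delta^{-1}[\psi]^2$. Therefore
\begin{equation}\label{rescaled}
\delta j(t)=\sup_{\psi\in C_c^\infty(0,L)}
\left\{2I^d(w\psi)(0)-\|w^{-1}I^d(w\psi)\|^2-[\psi]^2\right\}.
\end{equation}
On $[0,L]$, uniformly in $\delta$,
\begin{equation}\label{w-bound}
|w^{\pm1}|+|x(w^{\pm1})'|\leq2t^{-|d|}.
\end{equation}
As $\delta\downarrow0$, we have $L\to\infty$ and $w\to1$ in $C^1$ on compact
sets.

\emph{The case $p\leq1$.}
Here $0<-d<\nu$. Put $\chi:=w\psi$, which ranges over $C_c^\infty(0,L)$.
Lemma~\ref{lem-mult} and \eqref{w-bound} give $[\psi]\leq C[\chi]$ and
\[
\|w^{-1}I^d\chi\|^2\leq C[\chi]_{-d}^2
\leq C\left(\|\chi\|^2+[\chi]^2\right)\leq C[\chi]^2,
\]
where the constants may depend on $t$ and $\delta$. Thus $j(t)=\infty$ as soon as
the functional $I^d\chi(0)=\Gamma(d)^{-1}\int\chi(x)x^{d-1}\,dx$ is unbounded
with respect to $[\chi]$.

Choose a nonzero $\zeta\geq0$ in $C_c^\infty(0,L)$, and set
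\[
\zeta_k(x):=2^{-k\beta/2}\zeta(2^kx),\qquad\chi_n:=\sum_{k=1}^n\zeta_k.
\]
By scaling, the inner product of $\zeta_k$ and $\zeta_{k+l}$ associated with
$[\cdot]$ does not depend on $k$. For $l\geq0$ it is bounded in modulus by
\[
2^{-l(1+\beta/2)}\sup|\widehat\zeta|
\int_\R|\lambda|^{2\nu}|\widehat\zeta(\lambda)|\,d\lambda.
\]
Hence $[\chi_n]\leq C\sqrt n$. On the other hand, for some $c>0$,
\[
\int_0^\infty\chi_n(x)x^{d-1}\,dx=c\sum_{k=1}^n2^{k(1-p)/2}\geq cn.
\]
So $j(t)=\infty$ for every $t\in(0,1)$, and (i) follows from the last assertion
of Theorem~\ref{thm1}.

\emph{Finiteness for $p>1$.}
For $\beta=1$ the cost is coercive. For $\beta<1$, put
$r:=(1-\beta)/2\in(0,\frac12)$ and $Y:=B^H\mathbf 1_{[0,1]}$. Plancherel's
theorem and Cauchy--Schwarz give $\sup_\phi V^\phi\leq[Y]_r^2/(2\Lambda)$. By
\eqref{gagliardo},
\[
\E\left[[Y]_r^2\right]\leq C\int_0^1\!\!\int_0^1|u-v|^{2H-1-2r}\,du\,dv
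+C\int_0^1\left(u^{-2r}+(1-u)^{-2r}\right)du.
\]
This is finite because $2H-2r=p-1>0$. Thus \eqref{foresight} holds. Since
$\CE_{\det}=0$, Theorem~\ref{thm1} gives
\begin{equation}\label{CE-over-N}
\frac{\CE}N=\frac12\int_0^1\delta j(t)\,dt.
\end{equation}

\emph{Passage to the limit.}
Fix $t\in(0,1)$ and $\psi\in C_c^\infty(0,\infty)$. As $\delta\downarrow0$,
$I^d(w\psi)\to I^d\psi$ uniformly on $[0,\infty)$, with supports in a fixed
bounded interval. By \eqref{rescaled},
$\liminf_{\delta\downarrow0}\delta j(t)\geq J$.

For the upper bound, apply the Riesz representation theorem to \eqref{ratio}. It
provides $u,v\in L^2(0,\infty)$ with $\|u\|^2+\|v\|^2=J$ and
\begin{equation}\label{riesz}
I^d\psi(0)=\langle u,I^d\psi\rangle+\langle v,D\psi\rangle,
\qquad\psi\in C_c^\infty(0,\infty).
\end{equation}
For $v_0\in L^2(0,\infty)$, define the seminorm
\[
e_\delta(v_0):=\sup_{0\neq\psi\in C_c^\infty(0,L)}
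\frac{|\langle v_0,D((w-1)\psi)\rangle|}{[\psi]}.
\]
Apply \eqref{riesz} to $w\psi$ and put $\xi:=w^{-1}I^d(w\psi)$. The expression in
braces in \eqref{rescaled} is at most
$2\langle wu,\xi\rangle-\|\xi\|^2+2(\|v\|+e_\delta(v))[\psi]-[\psi]^2$.
Consequently,
\begin{equation}\label{upper}
\delta j(t)\leq\|wu\|^2+\bigl(\|v\|+e_\delta(v)\bigr)^2.
\end{equation}

By \eqref{w-bound} and dominated convergence, $\|wu\|\to\|u\|$. By
Lemma~\ref{lem-mult},
\begin{equation}\label{e-bound}
e_\delta(v_0)\leq Ct^{-|d|}\|v_0\|,
\end{equation}
with $C$ independent of $t$ and $\delta$. If $v_0\in C_c^\infty(0,\infty)$, then
$\langle v_0,D\chi\rangle=\langle D^*v_0,\chi\rangle$ for all test functions
$\chi$, where
\[
D^*v_0(y):=-\frac1{\Gamma(1-\nu)}\int_y^\infty(x-y)^{-\nu}v_0'(x)\,dx,
\]
and $D^*v_0:=-v_0'$ if $\nu=1$. This function is bounded and vanishes for large
$y$. The first bound of Lemma~\ref{lem-mult} then gives
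\[
e_\delta(v_0)\leq C\|x^\nu(w-1)D^*v_0\|\longrightarrow0.
\]
By density and \eqref{e-bound}, also $e_\delta(v)\to0$.

Together with \eqref{upper}, this proves that $\delta j(t)\to J$ for every
$t\in(0,1)$. Moreover, \eqref{w-bound}, \eqref{upper} and \eqref{e-bound} give
$0\leq\delta j(t)\leq Ct^{-2|d|}$, which is integrable because $|d|<\frac12$.
Dominated convergence in \eqref{CE-over-N} and Lemma~\ref{lem-strip} prove
\eqref{main}.
\end{proof}

\section{General Spectral Densities: Duality and Pointwise Minimization}

Let $\mathbb H^2$ be the Hardy space of the right half-plane. It consists of the
Laplace transforms of the functions in $L^2(0,\infty)$ and has the norm
$\|U\|^2=\frac1{2\pi}\int|U(i\lambda)|^2\,d\lambda$. Put
$\varrho(x):=x-1-\log x\geq0$. The following lemma is a half-plane form of the
Richter--Sundberg formula for the local Dirichlet integral \cite{RS}. We prove
the part that we need.

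\begin{lemma}\label{lem-RS}
\textup{(a)} Every $U\in\mathbb H^2$ satisfies
$\|U\|^2\geq\frac1{2\pi}\int\varrho(|1-U(i\lambda)|^2)\,d\lambda$.

\noindent\textup{(b)} If $r\geq0$ is even and $\int\varrho(r)\,d\lambda<\infty$,
then $1-O_r\in\mathbb H^2$ and
$\|1-O_r\|^2=\frac1{2\pi}\int\varrho(r)\,d\lambda$.
\end{lemma}

\begin{proof}
We use the identity
\begin{equation}\label{rho-identity}
|U|^2-\varrho(|1-U|^2)=2\re U+\log|1-U|^2.
\end{equation}
(a) The function $\re U$ is the Poisson integral of its boundary values. The
function $\log|1-U|$ is at most the Poisson integral of its boundary values,
since $(1-U)/(1+z)\in\mathbb H^2$. For large real $x$, it follows that
\[
\frac1\pi\int_\R\frac{x^2}{x^2+\lambda^2}
\left(|U|^2-\varrho(|1-U|^2)\right)(i\lambda)\,d\lambda
\geq x\left(2\re U(x)+\log|1-U(x)|^2\right).
\]
The right-hand side is bounded in modulus by $Cx|U(x)|^2$, which tends to zero
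for every $U\in\mathbb H^2$. Let $x\to\infty$, and apply monotone convergence to
each of the two terms on the left.

(b) Since $|\log r|\leq C(1+\varrho(r))$, the function $O_r$ is well defined. Let
$r_n:=r$ where $|\lambda|\leq n$ and $|\log r|\leq n$, and let $r_n:=1$
elsewhere. Then $O_{r_n}=e^{G}$, where
\[
G(z)=\frac1{2\pi}\int_\R\frac{\log r_n(\lambda)}{z-i\lambda}\,d\lambda
\]
belongs to $\mathbb H^2$ and has a bounded real part. Hence $|e^G-1|\leq C_n|G|$
and $|e^G-1-G|\leq C_n|G|^2$. So $U:=1-e^G$ belongs to $\mathbb H^2$, and $U+G$
belongs to the Hardy space $\mathbb H^1$. The boundary integral of a function in
$\mathbb H^1$ vanishes, and the right-hand side of \eqref{rho-identity} equals
$2\re(U+G)$. Thus
\[
\|1-O_{r_n}\|^2=\frac1{2\pi}\int\varrho(r_n)\,d\lambda
\leq\frac1{2\pi}\int\varrho(r)\,d\lambda.
\]
By \eqref{outer}, $O_{r_n}\to O_r$ pointwise. Hence $1-O_r\in\mathbb H^2$ with
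the same bound, and (a) gives equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Rescaling the position and replacing $f$ by $\alpha f/\Lambda$, we may assume
that $\alpha=\Lambda=1$.

\emph{The half-line problem and its dual.}
The cost is coercive, so Theorem~\ref{thm1} applies, with $\CE_{\det}=0$. Since
$K(u,s)=\kappa(u-s)$, the value $j(t)$ is a nondecreasing function of $T-t$
alone. Hence $\CE/T\to J_f/2$, where
\[
J_f:=\sup_\phi\left\{2\int_0^\infty\kappa\phi\,du-\|\kappa^*\phi\|^2-\|\phi\|^2\right\},
\qquad\kappa^*\phi(s):=\int_s^\infty\kappa(u-s)\phi(u)\,du.
\]
The supremum is over all $\phi\in L^2(0,\infty)$ with bounded support and zero
integral.

By the Riesz representation theorem, $J_f$ is the infimum of $\|u\|^2+\|v\|^2$
over the pairs of real functions $u,v\in L^2(0,\infty)$ such that
$\int\kappa\phi=\langle u,\kappa^*\phi\rangle+\langle v,\phi\rangle$ for all
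these $\phi$. The infimum of the empty set is $\infty$. The constraint says that
$\kappa-\kappa*u-v$ equals a constant $\sigma\in\R$. Taking Laplace transforms,
\begin{equation}\label{dual}
J_f=\inf\left\{\|U\|^2+\|V\|^2:\ O_f(z)(1-U(z))=\sigma+zV(z)\right\},
\end{equation}
where $\sigma\in\R$, and $U,V\in\mathbb H^2$ are real on the positive axis.

\emph{The lower bound.}
Take a feasible triple $(U,V,\sigma)$. Put $Y:=O_f(1-U)$ and
$r(\lambda):=|1-U(i\lambda)|^2$, so that $|Y(i\lambda)|^2=f(\lambda)r(\lambda)$.
Suppose first that $\sigma\neq0$. The map $V(z)\mapsto z^{-1}V(1/z)$ is unitary
on $\mathbb H^2$, and
\begin{equation}\label{inversion}
1-\frac{Y(1/z)}\sigma=-\frac{V(1/z)}{\sigma z}.
\end{equation}
Apply Lemma~\ref{lem-RS}(a) to $U$ and to \eqref{inversion}, and substitute
$\lambda\mapsto1/\lambda$ in the second integral. This gives
\begin{equation}\label{pointwise}
\|U\|^2+\|V\|^2\geq\frac1{2\pi}\int_\R
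\left[\varrho(r)+\frac{\sigma^2}{\lambda^2}
\varrho\left(\frac{fr}{\sigma^2}\right)\right]d\lambda.
\end{equation}
If $\sigma=0$, then $V=Y/z$, and \eqref{pointwise} holds with the second term
read as $fr/\lambda^2$.

The integrand can now be minimized at each frequency separately. The minimizer is
\[
r_\sigma(\lambda):=\frac{\lambda^2+\sigma^2}{\lambda^2+f(\lambda)},
\]
and the minimum is
\[
\log\left(1+\frac f{\lambda^2}\right)-\log\left(1+\frac{\sigma^2}{\lambda^2}\right)
+\frac{\sigma^2}{\lambda^2}\log\left(1+\frac{\lambda^2}f\right)
-\frac{\sigma^2}{\lambda^2}\log\left(1+\frac{\lambda^2}{\sigma^2}\right).
\]
For $\sigma=0$ only the first term is present. Against $d\lambda/(2\pi)$, the
four terms integrate to $\mathsf A$, $-|\sigma|$, $\sigma^2\mathsf B$ and
$-|\sigma|$. With the convention $0\cdot\infty=0$, we obtain
\[
J_f\geq\inf_{\sigma\in\R}\left(\mathsf A-2|\sigma|+\sigma^2\mathsf B\right)
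=\mathsf A-\frac1{\mathsf B}.
\]

\emph{Attainment.}
Take $\sigma:=1/\mathsf B$, $r:=r_\sigma$, $U:=1-O_r$, $Y:=O_{fr}$ and
$V:=(Y-\sigma)/z$. The right-hand side of \eqref{pointwise} then equals
$\mathsf A-1/\mathsf B$, so both of its nonnegative terms are integrable. By
Lemma~\ref{lem-RS}(b), $U\in\mathbb H^2$, and $\|U\|^2$ equals the contribution
of the first term.

Suppose that $\sigma>0$. The measure $z\,d\lambda/(z^2+\lambda^2)$ is invariant
under $(z,\lambda)\mapsto(1/z,1/\lambda)$. So $Y(1/z)/\sigma$ is the outer
function \eqref{outer} of $(fr)(1/\lambda)/\sigma^2$. By Lemma~\ref{lem-RS}(b)
and \eqref{inversion}, $V\in\mathbb H^2$, and $\|V\|^2$ equals the contribution
of the second term. If $\sigma=0$, then $V=O_{fr/\lambda^2}$ is outer with
square-integrable boundary values, and the same conclusion holds.

Thus $(U,V,\sigma)$ is feasible in \eqref{dual} and gives equality in
\eqref{pointwise}. Hence $J_f=\mathsf A-1/\mathsf B$.
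\end{proof}

\section{Discussion of the Two Formulas}

Theorems~\ref{thm2} and~\ref{thm3} evaluate their half-line problems by different
methods, and they can be compared. For $f(\lambda)=c_H|\lambda|^{1-2H}$,
$p=2H+1$ and $\ell:=(\alpha c_H/\Lambda)^{1/p}$, the identity
$\int_0^\infty\log(1+x^{-p})\,dx=\pi/\sin(\pi/p)$ gives
\[
\mathsf A=\frac{\ell}{\sin(\pi/p)},\qquad\frac1{\mathsf B}=\ell\sin(\pi/p).
\]
This reproduces the constant in \eqref{temporary}. For the Ornstein--Uhlenbeck
kernel $\kappa(t)=e^{-t}$ we have $f=\lambda^2/(1+\lambda^2)$ and
$\mathsf B=\infty$. With $\alpha=1$, the growth rate is
$\frac12(\sqrt{1+1/\Lambda}-1)$. This is the rate found in \cite{D25} without the
liquidation constraint.

The number $N$ in Theorem~\ref{thm2} plays the role of the number $n$ of trading
dates in \cite{D26}. For $H\neq1/2$ the certainty equivalent is asymptotically
proportional to it in both models, but here $N$ is determined by liquidity and
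risk aversion. In particular, under temporary impact any positive risk aversion
reduces the risk-neutral growth $T^{2H+1}$ of \cite{GNR} to linear growth.

Temporary impact is known to bound the profits from fractional Brownian motion
\cite{GR,GNR}. Power-law impact does so only for $H>(1-\beta)/2$. At and below
this threshold, Theorem~\ref{thm2}(i) provides round trips $\phi^n$ with
$\E[e^{-\alpha V^{\phi^n}}]\to0$. Their profits tend to infinity in probability,
however large $\Lambda$ is. The same holds for exponentially decaying impact and
every $H<1/2$, because that cost is dominated by $\cE_{1-2H,\Lambda}$ for large
$\Lambda$.

At a finite horizon, the functions $\phi^0$ and $g_t$ are given by deterministic
linear equations, which we have not solved in closed form. We have also not
identified the limit law of the optimal positions as $N\to\infty$; for the
frictionless grid model, such a limit is given in \cite{D26}.

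\end{document}
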